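# A SHARP THRESHOLD FOR COOPERATIVE SPECTRUM ESTIMATION THROUGH UNKNOWN RAYLEIGH MULTIPATH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The minimax mean-square error (MSE) is determined, up to constant factors, when $J$ weak sensors observe $T$ samples of one Gaussian autoregressive source through unknown $L$-tap channels. The model is cyclic (DFT-domain), with independent Rayleigh taps, a known noise level, and a known power-delay profile of bounded variation. The per-sensor SNR is of order $1/J$, $T$ is proportional to $JL$, and $J\gg\log^4T$. The length $L$ may be fixed or grow.

The optimal error changes abruptly when an explicit eigenvalue $\beta$ crosses one. If $\beta$ stays below one, the optimal MSE is of order $J/T$, and a bias-corrected form of the distributed LMS criterion attains it. If $\beta$ stays above one, the optimal MSE is of order $1/T$, as if the source were observed directly, and a polynomial-time estimator attains it. Estimators that use only the sensors' own autocorrelations cannot improve on $J/T$ on either side.

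***Index Terms***— Wireless sensor networks, spectrum estimation, multipath, minimax MSE, phase transition.

## 1. INTRODUCTION

The appeal of wireless sensor networks (WSNs) is that many poor sensors can do jointly what none can do alone. Mateos, Schizas and Giannakis [1] motivate their distributed least mean-square (D-LMS) algorithm by one such task: locating the spectral peaks of an autoregressive (AR) source that reaches each sensor through an unknown multipath channel. They argue that collaboration supplies the required spatial diversity [1, Remark 1]. Their MSE analysis, however, concerns one algorithm, and it takes the regressors to be independent of the observation noise, which fails in this task. Two questions remain. How accurately can the network estimate the spectrum? And does the D-LMS criterion, which depends only on each sensor's own autocorrelations, capture the whole benefit of collaboration?

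This paper answers both for large networks of weak sensors, under the cyclic Rayleigh model (a1)-(a3) below. Below an explicit threshold, fusing autocorrelations is order-optimal among all estimators. Above it, such fusion loses a factor of order $J$, because the network can learn enough about its channels to combine the waveforms coherently. For long channels the threshold reads

$$\text{sensors}\times\text{samples}\times(\text{per-sensor SNR at the peak})^2=\text{effective number of taps}.$$

Work on blind multichannel identification provides identifiability conditions [2], Cramér–Rao bounds [3], and finite-sample guarantees under subspace priors [4]. The closest thresholds come from spiked matrix models. For one tap and a white source, the threshold found here is that of Baik, Ben Arous and Péché [5], below which reliable detection is impossible [6], [7]. Rank-one models with structured priors [8] or inhomogeneous noise [9], [10] lead to related eigenvalue criteria. For filtered signals, [11] finds the transition of one particular frequency-smoothed detector.

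In the present problem the signal matrix has rank $\min(J,L)$, which may grow. Its presence can then be detected well below the threshold, so contiguity arguments do not give the estimation rate. To the best of our knowledge, neither the threshold nor the rates on its two sides were known for convolutive channels.

The converse combines a conditional second-moment bound, in the spirit of [7], with an inequality that controls Fisher information by the divergence from pure noise. The estimator starts from a Bethe-Hessian matrix, an idea from [12], [13]. Its analysis follows [10] in using Lehner's formula to locate extreme eigenvalues. An unbiased instrumental-variable step then turns a weakly informative eigenvector into the rate $1/T$.

*Notation:* $(\cdot)^T$, $(\cdot)^H$ and an overbar denote transpose, conjugate transpose and conjugate. The symbols $\otimes$, bdiag, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Kronecker product, a block diagonal matrix, and the 2- and Frobenius norms. Positive constants $c,C$ may change between lines and depend only on the quantities $p,\kappa,\mathcal B,\varepsilon$ of Section 2. We write $a\asymp b$ if $cb\le a\le Cb$. An event holds *w.h.p.* if, for every fixed $A$, it fails with probability at most $T^{-A}$ for large $T$, uniformly in the parameter. Polynomially many such events hold simultaneously w.h.p.

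## 2. PROBLEM STATEMENT AND MAIN RESULT

### 2.1. Data Model

As in [1, Sec. 2.1], sensor $j\in\{1,\ldots,J\}$ observes an AR($p$) source filtered by taps $c_{j,0},\ldots,c_{j,L-1}$, plus white noise. We work in complex baseband and, as in [4], treat the record of length $T$ as one period. With $\omega_k:=2\pi k/T$, the unitary DFT of the data is

$$X_{jk}=Z_{jk}+N_{jk},\qquad Z_{jk}:=C_j(\omega_k)\theta_k,\qquad C_j(\omega):=\sum_{l=0}^{L-1}c_{j,l}e^{-il\omega}.\tag{1}$$

The reciprocal of an AR($p$) spectrum $f$ is a positive trigonometric polynomial of degree at most $p$. Write

$$1/f(\omega)=\boldsymbol\psi^T(\omega)\mathbf s,\qquad \mathbf s\in\mathbb R^{2p+1},$$

where $\boldsymbol\psi$ collects the real orthonormal trigonometric basis. The parameter $\mathbf s$ lies in a fixed closed ball $\mathcal B$ of positive radius, on which $\boldsymbol\psi^T\mathbf s>0$. Put $f_k:=f(\omega_k)$ and $\boldsymbol\psi_k:=\boldsymbol\psi(\omega_k)$. The assumptions are:

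**(a1)** The variables $\theta_k\sim\mathcal{CN}(0,f_k)$, $N_{jk}\sim\mathcal{CN}(0,1)$ and $c_{j,l}\sim\mathcal{CN}(0,q_l/J)$ are all independent.

**(a2)** The profile $\{q_l\}$ is known, sums to one, and satisfies $\sum_{l\in\mathbb Z}|q_{l+1}-q_l|\le\kappa/L$, where $q_l:=0$ outside $0\le l<L$.

**(a3)** $T\to\infty$, with $\kappa^{-1}\le T/(JL)\le\kappa$ and $J/\log^4T\to\infty$.

The taps are unknown, and the mean SNR of a sensor at frequency $\omega$ is $f(\omega)/J$. Assumption (a2) covers rectangular profiles and truncated exponential profiles whose decay length is proportional to $L$. By (a3), $J/T\asymp1/L$.

### 2.2. Performance Metrics and the Threshold

Define

$$\mathrm{MSE}_{\rm opt}:=\inf_{\hat{\mathbf s}}\sup_{\mathbf s\in\mathcal B}E\|\hat{\mathbf s}-\mathbf s\|^2,$$

where the infimum runs over all functions of the data, and the expectation includes the channels. Define $\mathrm{MSE}_{\rm nc}$ in the same way over *noncoherent* estimators. These are the functions of $\{|X_{jk}|^2\}$, or equivalently of every sensor's cyclic autocorrelations at all lags.

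The sample version of the D-LMS criterion [1, eq. (1)] is noncoherent. For a prediction-error filter $A$, it equals $\sum_k|A(\omega_k)|^2\sum_j|X_{jk}|^2$.

Let $K_{kk'}:=\sum_lq_le^{-il(\omega_k-\omega_{k'})}$ be the frequency correlation of the channels, and set

$$\mathbf S(f):=J^{-1}\big[f_kf_{k'}|K_{kk'}|^2\big]_{k,k'=0}^{T-1},\qquad\beta(f):=\lambda_{\max}(\mathbf S(f)).\tag{2}$$

For $L=1$, $\beta(f)=J^{-1}\sum_kf_k^2$. For $L\to\infty$, Appendix A shows that

$$\beta(f)=(1+o(1))\,\frac TJ\Big(\sum_lq_l^2\Big)\max_\omega f^2(\omega).\tag{3}$$

Thus $1/\sum_lq_l^2$ is the effective number of taps mentioned in Section 1.

**Theorem 1:** *Assume (a1)-(a3) and fix $\varepsilon\in(0,1)$. For all large $T$:*

*(i) $\mathrm{MSE}_{\rm nc}\asymp J/T$, whatever the values of $\beta$.*

*(ii) If $\beta(f)\le1-\varepsilon$ throughout $\mathcal B$, then $\mathrm{MSE}_{\rm opt}\asymp J/T$.*

*(iii) If $\beta(f)\ge1+\varepsilon$ throughout $\mathcal B$, then $\mathrm{MSE}_{\rm opt}\asymp1/T$, and the polynomial-time estimator of Section 6.1 attains this order.*

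The theorem follows from Propositions 1-3. For bounded $L$, it says that uniformly consistent estimation is impossible below the threshold, and impossible for noncoherent estimators on either side.

**Remark 1** The upper bounds pass to Lipschitz functions of $\mathbf s$. The lower bounds rest on Fisher information bounds valid in every direction, so they pass to smooth functions with nonzero gradient. This covers the AR coefficients and the frequency of a nondegenerate peak.

## 3. ANALYSIS PRELIMINARIES

### 3.1. Lifted Data Matrix

Let $\mathbf e_k:=[\sqrt{q_l}\,e^{il\omega_k}]_{l<L}$. These are unit vectors with $K_{kk'}=\mathbf e_k^H\mathbf e_{k'}$, and

$$C_j(\omega_k)=J^{-1/2}\mathbf e_k^H\boldsymbol\gamma_j,\qquad\boldsymbol\gamma_j\sim\mathcal{CN}(\mathbf 0,\mathbf I_L)\ \text{i.i.d.}$$

Let $\Delta_{kk'}$ be the angular distance between two bins. Since $q_l\le\kappa/L$,

$$\sum_k\mathbf e_k\mathbf e_k^H=T\,\mathrm{diag}(q_l)\preceq\kappa^2J\,\mathbf I,\qquad\|\mathbf e_k-\mathbf e_{k'}\|\le L\Delta_{kk'},\qquad|K_{kk'}|\le\frac{2\kappa}{L\Delta_{kk'}}.\tag{4}$$

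The last bound follows from (a2) by summation by parts.

Given a set of sensors, a set of bins and an array $Y$, let $\mathbf L(Y)$ be the matrix whose $k$-th column is $J^{-1/2}[Y_{jk}]_j\otimes\mathbf e_k$. Define

$$\mathbf D(Y):=\begin{bmatrix}\mathbf 0&\mathbf L(Y)\\ \mathbf L^H(Y)&\mathbf 0\end{bmatrix}.$$

For a matrix $\mathbf M$ of the same size, let $\mathbf M_{jj}$ be its $L\times L$ diagonal block for sensor $j$, and $M_{kk}$ its diagonal entry for bin $k$. Circularity of the noise gives

$$\Phi(\mathbf M):=E[\mathbf D(N)\mathbf M\mathbf D(N)]=\frac1J\,\mathrm{bdiag}\Big(\mathbf I\otimes\sum_kM_{kk}\mathbf e_k\mathbf e_k^H,\ \mathrm{diag}\Big(\sum_j\mathbf e_k^H\mathbf M_{jj}\mathbf e_k\Big)\Big).\tag{5}$$

The map $\Phi$ is linear and order preserving, and it ignores the off-diagonal blocks. By (4), $\|\Phi(\mathbf I)\|\le C$.

### 3.2. Known Tools

**(F1)** *Van Trees inequality* [14]. Let $I(\mathbf s)$ be the trace of the Fisher information matrix of a smooth family. Using a fixed smooth prior on $\mathcal B$, every estimator has maximal MSE at least $c/(1+\int_{\mathcal B}I(\mathbf s)d\mathbf s)$.

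**(F2)** *I-MMSE identities* [15], [16]. Let $\mathbf y=\sqrt\lambda\,\mathbf z+\mathbf n$ be real, with $\mathbf n$ standard Gaussian and $\mathbf z$ independent with finite moments. Put $\zeta(\lambda):=E\|E[\mathbf z|\mathbf y]\|^2$. Then $\zeta'(\lambda)=E\|\mathrm{Cov}(\mathbf z|\mathbf y)\|_F^2$, and the Kullback–Leibler divergence of the law of $\mathbf y$ from that of $\mathbf n$ is $\frac12\int_0^\lambda\zeta$.

**(F3)** *Matrix Chernoff bound* [17]. Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, whose mean has norm at most $\mu$. For $t\in[0,1]$, its norm exceeds $(1+t)\mu$ with probability at most $d\exp(-t^2\mu/(3R))$.

**(F4)** *Gaussian polynomials* [18]. A real polynomial $P$ of standard Gaussians satisfies $\mathrm{Var}\,P\le E\|\nabla P\|^2$. If its degree is at most four, it deviates from its mean by $t$ standard deviations with probability at most $C\exp(-c\sqrt t)$.

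**(F5)** *Extreme eigenvalues* ([10] combined with Lehner's formula [19]). Let $\mathbf W$ be a centered Hermitian Gaussian $d\times d$ matrix, and let $\mathbf A$ be deterministic and Hermitian. Put $\sigma^2:=\|E\mathbf W^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathbf W$. With probability at least $1-e^{-t^2}$,

$$\Big|\lambda_{\max}(\mathbf A+\mathbf W)-\inf_{\mathbf Q\succ0}\lambda_{\max}\big(\mathbf A+\mathbf Q^{-1}+E[\mathbf W\mathbf Q\mathbf W]\big)\Big|\le C\sqrt{\sigma v}\,\log^{3/4}d+Cvt.$$

For $\mathbf W=\mathbf D(N)$, the independent real Gaussians multiply mutually orthogonal matrices of Frobenius norm $J^{-1/2}$. Hence $v=J^{-1/2}$, $\sigma\le C$ and $d\le CT$. By (a3), the error in (F5) is $o(1)$ w.h.p.

## 4. NONCOHERENT FUSION

Subtract the noise floor from the network's summed autocorrelations and fit an AR model:

$$\hat{\mathbf r}:=\frac1T\sum_k\boldsymbol\psi_k\sum_j(|X_{jk}|^2-1),\qquad\hat{\mathbf s}_{\rm nc}:=\arg\min_{\mathbf s'\in\mathcal B}\Big\{\hat{\mathbf r}^T\mathbf s'-\frac1T\sum_k\log\boldsymbol\psi_k^T\mathbf s'\Big\}.\tag{6}$$

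Up to scale, the first term is the D-LMS criterion with its noise bias removed.

**Proposition 1:** *Under (a1)-(a3), the MSE of (6) is at most $CJ/T$, and $\mathrm{MSE}_{\rm nc}\ge cJ/T$.*

*Proof:* The objective in (6) is uniformly strongly convex on $\mathcal B$. Its gradient at the true parameter is $\hat{\mathbf r}-E\hat{\mathbf r}$. Thus $\|\hat{\mathbf s}_{\rm nc}-\mathbf s\|\le C\|\hat{\mathbf r}-E\hat{\mathbf r}\|$.

Split the variance of an entry of $\hat{\mathbf r}$ by successive conditioning. Given $Z$, the $|X_{jk}|^2$ are independent with variances $1+2|Z_{jk}|^2$, which contributes $O(J/T)$. Given the channels, the independent $\theta_k$ contribute $O(1/T)$ on average. The remaining conditional mean is $J^{-1}\sum_j\boldsymbol\gamma_j^H\mathbf M\boldsymbol\gamma_j$, where $\|\mathbf M\|\le C/L$ by (4). Its variance is $O(1/(JL))$. This proves the upper bound.

For the lower bound, reveal the channels and the variables $\theta_k/\sqrt{f_k}$, whose law does not involve $\mathbf s$. The $|X_{jk}|^2$ are then independent, with densities

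$$g_a(x)=\sum_{m\ge0}\frac{e^{-a}a^m}{m!}\,\frac{x^me^{-x}}{m!},\qquad a=|Z_{jk}|^2.$$

Here $\partial_ag_a=g_a^+-g_a$, where $g_a^+$ has $x^{m+1}/(m+1)!$ in place of $x^m/m!$. The density $g_a^+$ has mean $a+2$ and satisfies $g_a^+\le xg_a$. The Fisher information about $a$ is therefore $\int(g_a^+)^2/g_a-1\le1+a$.

Since $a$ is proportional to $f_k$,

$$I(\mathbf s)\le C\sum_{j,k}E\big[|Z_{jk}|^4(1+|Z_{jk}|^2)\big]\le CT/J.$$

Now apply (F1), using $T/J\ge1/\kappa$. ∎

## 5. SUBCRITICAL CASE

Let $\mathcal D(f)$ be the Kullback–Leibler divergence of the law of $X$ from that of $N$. We first bound $\mathcal D$, and then convert the bound into one on Fisher information.

### 5.1. Divergence from Pure Noise

**Lemma 1:** *Under (a1)-(a3), if $c\le f\le C$ and $\beta(f)\le1-\varepsilon/2$, then $\mathcal D(f)\le CT/J$ for large $T$.*

*Proof:* Let $Z'$ be an independent copy of $Z$, generated by $(\boldsymbol\gamma',\boldsymbol\theta')$. The likelihood ratio is

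$$\Lambda(X)=E_{Z'}\exp\big(2\mathrm{Re}\langle Z',X\rangle-\|Z'\|_F^2\big).$$

Lift with all sensors and all bins, so that $\langle Z',Z\rangle=\boldsymbol\gamma'^H\mathbf L(Z)\bar{\boldsymbol\theta}'$. Put $\mathbf F:=\mathrm{diag}(f_k)$ and $\mathbf Q:=\mathbf F^{1/2}\mathbf L^H(Z)\mathbf L(Z)\mathbf F^{1/2}$. If $\|\mathbf Q\|<1$, Jensen's inequality and Gaussian integration over $N$, $\boldsymbol\gamma'$ and $\boldsymbol\theta'$ give

$$E[\log\Lambda(X)\,|\,Z]\le\log E_{Z'}e^{2\mathrm{Re}\langle Z',Z\rangle}=-\log\det(\mathbf I-\mathbf Q)\le\frac{\mathrm{tr}\,\mathbf Q}{1-\|\mathbf Q\|}.\tag{7}$$

Moreover, $E\,\mathrm{tr}\,\mathbf Q=J^{-1}\sum_kf_k^2\le CT/J$.

We claim that $\|\mathbf Q\|\le1-\varepsilon/4$ w.h.p. With $\mathbf K:=[K_{kk'}]$ and $\mathbf A_j:=\mathrm{diag}(\sqrt{f_k}\,\theta_k\,\mathbf e_k^H\boldsymbol\gamma_j)$,

$$\mathbf Q=J^{-2}\sum_j\mathbf A_j^H\mathbf K\mathbf A_j,\qquad\|\mathbf K\|\le\kappa^2J.$$

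The summands are independent given $\boldsymbol\theta$. Their conditional mean $E[\mathbf Q|\boldsymbol\theta]$ has the same nonzero eigenvalues as

$$\mathbf Q_1:=\sum_k\frac{|\theta_k|^2}{f_k}\mathbf a_k\mathbf a_k^H,\qquad\mathbf a_k:=J^{-1/2}f_k\,\mathbf e_k\otimes\bar{\mathbf e}_k.$$

The Gram matrix of the $\mathbf a_k$ is $\mathbf S(f)$, so $\|E\mathbf Q_1\|=\beta(f)$.

For a large fixed $A$, replace by zero every summand in which some $|\theta_k|^2/f_k$ or $|\mathbf e_k^H\boldsymbol\gamma_j|^2$ exceeds $A\log T$. This changes the sums with probability $O(T^{2-A})$ and can only decrease their means. The remaining summands have norm $O(\log^2T/J)$. Applying (F3) to $\mathbf Q_1$, and then to $\mathbf Q$ given $\boldsymbol\theta$, proves the claim.

On the exceptional event use $\log\Lambda(X)\le\|X\|_F^2$. By Cauchy–Schwarz, that event contributes $o(1)$. Averaging (7) finishes the proof. ∎

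### 5.2. From Divergence to Fisher Information

**Lemma 2:** *Under (a1), for every $a\in(0,1]$, the Fisher information of the full data obeys*

$$\int_{\mathcal B}I(\mathbf s)\,d\mathbf s\le\frac Ca\,\sup_{\mathbf s\in\mathcal B}\mathcal D\big((1+a)f\big).$$

*Proof:* Write $\sqrt2X$ as a real vector $\mathbf y=\mathbf z+\mathbf n$ with density $g$. Put $\mathbf m:=E[\mathbf z|\mathbf y]$ and $\mathbf R:=\mathrm{Cov}(\mathbf z|\mathbf y)$. Then $\nabla\mathbf m=\mathbf R$ and $\nabla^2\log g=\mathbf R-\mathbf I$.

The parameter only rescales the coordinates of $\mathbf z$ by the factors $\sqrt{f_k}$. A partial derivative $\partial$ in $\mathbf s$ therefore acts as $\partial\mathbf z=\mathbf U\mathbf z$, with $\mathbf U$ diagonal and $\|\mathbf U\|\le C$. It follows that $\partial g=-\mathrm{div}(g\,\mathbf U\mathbf m)$.

For a vector field $\mathbf w$, two integrations by parts give

$$E\big[(\mathrm{div}(g\mathbf w)/g)^2\big]=E\big[\mathrm{tr}((\nabla\mathbf w)^2)-\mathbf w^T(\nabla^2\log g)\mathbf w\big].$$

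Take $\mathbf w=\mathbf U\mathbf m$. All terms involved are polynomials in $\mathbf y$ and in conditional moments of $\mathbf z$, so they are integrable and no boundary terms arise. Since $\mathbf R\succeq0$,

$$E[(\partial\log g)^2]=E\big[\mathrm{tr}(\mathbf U\mathbf R\mathbf U\mathbf R)+\|\mathbf U\mathbf m\|^2-\mathbf m^T\mathbf U\mathbf R\mathbf U\mathbf m\big]\le C\,E\big[\|\mathbf R\|_F^2+\|\mathbf m\|^2\big].\tag{8}$$

A ray from the origin meets $\mathcal B$ in a segment $\{\mathbf s/\lambda:\lambda_0\le\lambda\le1\}$, with $\lambda_0\ge c$. Along it the spectrum is $\lambda f$. Let $\zeta$ be the function in (F2) for the signal with spectrum $f$. By (8), $I(\mathbf s/\lambda)\le C(\zeta'(\lambda)+\zeta(\lambda))$. As $\zeta$ is nondecreasing,

$$\int_{\lambda_0}^1I(\mathbf s/\lambda)\,d\lambda\le C\zeta(1)\le\frac Ca\int_1^{1+a}\zeta\le\frac Ca\,\mathcal D((1+a)f).$$

Integrate over the rays. The polar Jacobian is bounded on $\mathcal B$. ∎

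**Proposition 2:** *Under (a1)-(a3), if $\beta\le1-\varepsilon$ on $\mathcal B$, then $\mathrm{MSE}_{\rm opt}\ge cJ/T$ for large $T$.*

*Proof:* For $a=\varepsilon/5$, we have $\beta((1+a)f)=(1+a)^2\beta(f)\le1-\varepsilon/2$. Combine Lemmas 1 and 2 with (F1). ∎

## 6. SUPERCRITICAL CASE

Throughout this section, (a1)-(a3) hold, $\beta\ge1+\varepsilon$ on $\mathcal B$, and $T$ is large.

### 6.1. The Coherent Estimator

The design constants $b_0,L_0,h,\delta,\nu$ are chosen in this order in the appendices. They depend only on $p,\kappa,\mathcal B,\varepsilon$.

*Data splitting.* Set aside two disjoint sensor groups $\mathcal J_1,\mathcal J_2$ of size $\lfloor J/h\rfloor$. The other $J_0$ sensors form $\mathcal J_0$. Bins whose index is a multiple of $h$ are *held out*, and the rest are *training* bins.

If $L\le L_0$, the whole circle is one *band*. Otherwise, cut the circle into $\lfloor L/b_0\rfloor$ equal bands. Cut each band into equal *windows* of angular length between $\nu/(2L)$ and $\nu/L$, where $\nu\le1/4$. There are $\asymp L$ windows in all and $O(1)$ per band. Each contains $\asymp J$ bins of either kind.

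*Step 1: instruments.* Let $\mathcal I$ be the training bins of a band, and lift with sensors $\mathcal J_0$ and bins $\mathcal I$. Define

$$\mathbf P(\mathbf s):=\mathrm{bdiag}\big(\mathbf I,\mathrm{diag}(f_k)_{k\in\mathcal I}\big),\qquad\mathbf B(\mathbf s):=\mathbf P^{-1}(\mathbf s)+\Phi(\mathbf P(\mathbf s)).\tag{9}$$

The map $\mathbf B$ is uniformly Lipschitz. Hence there is a set $\mathcal N\subset\mathcal B$ of bounded size such that every $\mathbf s$ has some $\mathbf s'\in\mathcal N$ with $\|\mathbf B(\mathbf s)-\mathbf B(\mathbf s')\|\le\delta$ in all bands.

For each band and each $\mathbf s'\in\mathcal N$, compute a unit eigenvector for the smallest eigenvalue of $\mathbf B(\mathbf s')-\mathbf D(X)$. Keep its bin coordinates $v_k$, and put $v_k=0$ on held-out bins.

*Step 2: estimating equations.* For a window $\mathcal W$ and $r=1,2$, form

$$[\mathbf R^{(r)}]_{kk'}:=\frac{J}{|\mathcal J_r|\,K_{kk'}}\sum_{j\in\mathcal J_r}\big(X_{jk}\bar X_{jk'}-1_{\{k=k'\}}\big),\qquad k,k'\in\mathcal W.\tag{10}$$

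The division is legitimate because $|K_{kk'}-1|\le\nu$ within a window. With $\mathbf v$ restricted to $\mathcal W$, put

$$\mathbf y^{(r)}:=J^{-1/2}\mathbf R^{(r)}\bar{\mathbf v},\qquad V_{\mathcal W}:=J^{-1}\mathbf v^T\mathbf R^{(1)}\bar{\mathbf v}.$$

Let $\sum'$ run over all $\mathbf s'\in\mathcal N$, all windows $\mathcal W$, and all held-out $k\in\mathcal W$. Set

$$\hat{\mathbf G}:=\frac1T\sum{}'\,\mathrm{Re}\big(y^{(1)}_k\bar y^{(2)}_k\big)\boldsymbol\psi_k\boldsymbol\psi_k^T,\qquad\hat{\mathbf b}:=\frac1T\sum{}'\,V_{\mathcal W}\boldsymbol\psi_k.\tag{11}$$

The estimate $\hat{\mathbf s}$ is the projection of $\hat{\mathbf G}^{-1}\hat{\mathbf b}$ onto $\mathcal B$. If $\hat{\mathbf G}$ is singular, take the center of $\mathcal B$.

### 6.2. The Instruments Are Informative

Let $\mathbf S_{\mathcal I}$ be the principal submatrix of $(J_0/J)\mathbf S(f)$ on $\mathcal I$. Call the band *good* if $\lambda_{\max}(\mathbf S_{\mathcal I})\ge1+\varepsilon/2$. The correlation of an instrument with the source in a window is

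$$m_{\mathcal W}:=J^{-1/2}\sum_{k\in\mathcal W}v_k\theta_k.$$

The next two lemmas are proved in Appendices A and B.

**Lemma 3:** *For suitable $b_0,L_0,h$, every $\mathbf s\in\mathcal B$ has at least $cL$ good bands.*

**Lemma 4:** *For suitable $\delta,\nu$, the following holds w.h.p. For the point $\mathbf s'\in\mathcal N$ that approximates the true parameter, every good band contains a window with $|m_{\mathcal W}|\ge c$.*

### 6.3. MSE Performance

Let $\mathcal F$ be generated by the training $\theta_k$ and by the channels and noises of $\mathcal J_0$. The instruments and the $m_{\mathcal W}$ are $\mathcal F$-measurable. Given $\mathcal F$ and all $\theta_k$, the two matrices (10) are independent, and their entries have means $\theta_k\bar\theta_{k'}$. The held-out $\theta_k$ are independent of $\mathcal F$. Therefore

$$\mathbf G:=E[\hat{\mathbf G}|\mathcal F]=\frac1T\sum{}'\,|m_{\mathcal W}|^2f_k\boldsymbol\psi_k\boldsymbol\psi_k^T,\qquad E[\hat{\mathbf b}|\mathcal F]=\frac1T\sum{}'\,|m_{\mathcal W}|^2\boldsymbol\psi_k=\mathbf G\mathbf s,\tag{12}$$

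because $f_k\boldsymbol\psi_k^T\mathbf s=1$. The equations are thus unbiased whatever the quality of the instruments.

**Lemma 5:** $E\|\hat{\mathbf G}-\mathbf G\|^2+E\|\hat{\mathbf b}-\mathbf G\mathbf s\|^2\le C/T$.

*Proof:* Fix a point of $\mathcal N$. Its contribution to an entry of $T\hat{\mathbf G}$ or $T\hat{\mathbf b}$ is a sum $\Xi=\sum_{\mathcal W}\Xi_{\mathcal W}$. Each $\Xi_{\mathcal W}$ is either $J^{-1}\mathrm{Re}(\mathbf v^T\mathbf R^{(2)}\mathbf A\mathbf R^{(1)}\bar{\mathbf v})$, with $\mathbf A$ diagonal and bounded, or a bounded multiple of $\mathbf v^T\mathbf R^{(1)}\bar{\mathbf v}$. Given $\mathcal F$, it depends only on the data block $X_{\mathcal W}$ with rows $\mathcal J_1\cup\mathcal J_2$ and columns $\mathcal W$. It suffices to show $E\,\mathrm{Var}(\Xi|\mathcal F)\le CT$.

Entrywise multiplication by a matrix $[\mathbf a_k^H\mathbf b_{k'}]$ increases the operator norm by a factor of at most $\max\|\mathbf a_k\|\max\|\mathbf b_k\|$. For a fixed $k_0\in\mathcal W$,

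$$1-K_{kk'}=(\mathbf e_{k_0}-\mathbf e_k)^H\mathbf e_{k_0}+\mathbf e_k^H(\mathbf e_{k_0}-\mathbf e_{k'}),$$

so this multiplier has norm at most $2\nu\le1/2$. By the geometric series, the multiplier $1/K_{kk'}$ has norm at most 2. Since $\|\mathbf v\|\le1$, the differential of $\Xi_{\mathcal W}$ satisfies

$$|d\Xi_{\mathcal W}|\le\ell_{\mathcal W}\|dX_{\mathcal W}\|_F,\qquad\ell_{\mathcal W}:=C\|X_{\mathcal W}\|\big(1+\|X_{\mathcal W}\|^2/J\big).$$

Different windows share only the channels. For $P(\omega)=\sum_l\sqrt{q_l}\,x_le^{-il\omega}$, the maximum of $|P|^2$ on an arc is at most its mean there plus $2\int|PP'|$ over the arc. Summing over windows and using Parseval's identity gives the large-sieve bound

$$\sum_{\mathcal W}\max_{k\in\mathcal W}|\mathbf e_k^H\mathbf x|^2\le CL\sum_lq_l|x_l|^2\le C\|\mathbf x\|^2.\tag{13}$$

Put $\Theta_{\mathcal W}:=J^{-1}\sum_{k\in\mathcal W}|\theta_k|^2$ and $M:=\max_k\sum_j|C_j(\omega_k)|^2$. A perturbation of the channels gives

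$$\|dX_{\mathcal W}\|_F^2\le\Theta_{\mathcal W}\sum_j\max_{k\in\mathcal W}|\mathbf e_k^Hd\boldsymbol\gamma_j|^2,$$

and a perturbation of the source gives $\|dX_{\mathcal W}\|_F^2\le M\sum_{k\in\mathcal W}|d\theta_k|^2$.

Apply the variance bound in (F4) to the channels and noises of $\mathcal J_1\cup\mathcal J_2$ and the held-out source values. Cauchy–Schwarz and (13) yield

$$E\,\mathrm{Var}(\Xi|\mathcal F)\le C\sum_{\mathcal W}E\big[\ell_{\mathcal W}^2(1+M+\Theta_{\mathcal W})\big].$$

Every fixed moment of $\Theta_{\mathcal W}$ is bounded. The same holds for $M$, since $J\ge\log T$. It also holds for $\|X_{\mathcal W}\|/\sqrt J$: the noise block has $O(J)$ rows and columns, and the signal block has squared Frobenius norm at most $JM\Theta_{\mathcal W}$. Each of the $O(L)$ terms is thus $O(J)$, and $JL\le\kappa T$. ∎

**Proposition 3:** *Under (a1)-(a3), if $\beta\ge1+\varepsilon$ on $\mathcal B$, then for large $T$,*

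$$c/T\le\mathrm{MSE}_{\rm opt}\le\sup_{\mathbf s\in\mathcal B}E\|\hat{\mathbf s}-\mathbf s\|^2\le C/T.$$

*Proof:* By Lemmas 3 and 4, w.h.p. at least $cT$ distinct bins carry weight at least $c$ in $\mathbf G$. All other weights are nonnegative.

For a unit vector $\mathbf a$, the set $\{\omega:|\boldsymbol\psi^T(\omega)\mathbf a|\le t\}$ consists of $O(1)$ arcs. By compactness, their total length tends to zero with $t$, uniformly in $\mathbf a$. For a small fixed $t$, they contain fewer than half of those $cT$ bins. Hence $\mathbf G\succeq c_1\mathbf I$ w.h.p., for some constant $c_1>0$.

By Lemma 5 and Markov's inequality, $\|\hat{\mathbf G}-\mathbf G\|\le c_1/2$ except with probability $O(1/T)$. When both events hold,

$$\|\hat{\mathbf s}-\mathbf s\|\le(2/c_1)\big\|(\hat{\mathbf b}-\mathbf G\mathbf s)-(\hat{\mathbf G}-\mathbf G)\mathbf s\big\|.$$

Otherwise the error is at most the diameter of $\mathcal B$. Lemma 5 now gives the upper bound.

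For the lower bound, reveal all $\theta_k$. They are sufficient for $\mathbf s$ and carry Fisher information $O(T)$, so (F1) applies. ∎

**Remark 2** The estimator can be run in-network over ideal links. Multiplication by $\mathbf B(\mathbf s')-\mathbf D(X)$ needs only local operations and sums across sensors, as do $\mathbf y^{(r)}$ and $V_{\mathcal W}$. Appendix B uses only that the Rayleigh quotient is within $\delta/2$ of the smallest eigenvalue. Since the matrix has bounded norm w.h.p., $O(\log T)$ shifted power iterations from a random start suffice. The cost is $O(\log T)$ network-wide scalar sums per time sample.

## 7. CONCLUDING REMARKS

For many weak sensors in Rayleigh multipath, the value of collaboration is governed by the single number $\beta$ in (2). Below one, no exchange of raw data improves the order of the error reached by the bias-corrected D-LMS criterion. Above one, coherent processing reduces the MSE by a factor of order $J$, and no function of the sensors' autocorrelations does so. The statistical threshold is reached in polynomial time.

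The results determine the threshold exactly, but the MSE only up to constants, and they do not cover $\beta\to1$. They concern the cyclic model with a known delay profile and $T\asymp JL$. Linear convolution, unknown profiles, and the noisy inter-sensor links of [1] are not treated.

## A. PROOF OF LEMMA 3 AND EQUATION (3)

By Parseval's identity, every row of $[|K_{kk'}|^2]$ sums to $T\sum_lq_l^2\ge T/L$. Hence

$$\beta(f)\le\bar\beta:=\frac TJ\sum_lq_l^2\,\max_\omega f^2(\omega).$$

Fix a small $a>0$. The spectra in $\mathcal B$ are uniformly Lipschitz and bounded below. So $f\ge(1-a)\max f$ on an arc whose length is bounded below in terms of $a$ and $\mathcal B$. Given $b_0$, choose $L_0$ so large that this arc contains at least $cL$ whole bands whenever $L>L_0$.

In such a band, all but a fraction $O(b_0^{-1/2})$ of the bins lie at distance at least $\sqrt{b_0}/L$ from its ends. For these bins, (4) shows that the part of the row sum outside the band is $O(T/(L\sqrt{b_0}))$. The implied constants depend only on $\kappa$. The indicator vector of the band therefore has Rayleigh quotient at least

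$$(1-a)^2\big(1-O(b_0^{-1/2})\big)\bar\beta$$

for $\mathbf S(f)$. Since $a$ and $b_0$ are arbitrary, this proves (3).

Now choose $a$ and $b_0$ so that this quotient is at least $1+3\varepsilon/4$ whenever $\beta\ge1+\varepsilon$. If $L\le L_0$, the single band has top eigenvalue $\beta$ itself. In both cases, at least $cL$ bands have top eigenvalue at least $1+3\varepsilon/4$.

A band has $O(J)$ bins, and the entries of $\mathbf S(f)$ are $O(1/J)$. Zeroing the held-out rows and columns changes its submatrix by $O(h^{-1/2})+o(1)$ in Frobenius norm. Also $J_0/J\ge1-2/h$. A large $h$ thus leaves all these bands good. ∎

## B. PROOF OF LEMMA 4

Fix a good band. Write $\mathbf P,\mathbf B$ for the matrices (9) at the true parameter. Put $\beta_0:=\lambda_{\max}(\mathbf S_{\mathcal I})$, and let $\mathbf E:=\mathrm{bdiag}(\mathbf 0,\mathbf I)$ project onto the bin coordinates. We show that the smallest eigenvalue is bounded away from zero without the signal, and is small with it.

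*Step 1: a gap under pure noise.* Let $\mathbf u$ be the Perron vector of $\mathbf S_{\mathcal I}$, scaled so that $\max u_k=1$. The entries of $\mathbf S_{\mathcal I}$ are at most $C/J$ and $1\le\beta_0\le C$, so $\sum_ku_k\ge cJ$. The entries are at least $c/J$ when $\Delta_{kk'}\le1/(2L)$. The band has length $O(1/L)$, so a bounded power of $\mathbf S_{\mathcal I}$ has all entries at least $c/J$. Hence $\min u_k\ge c$.

Define

$$\mathbf Y_0:=\mathrm{bdiag}\Big(\mathbf I\otimes\frac1{J\sqrt{\beta_0}}\sum_kf_ku_k\mathbf e_k\mathbf e_k^H,\ \mathrm{diag}(f_ku_k)\Big)\succeq0.$$

Then $\|\mathbf Y_0\|\le C$, and (5) gives $\Phi(\mathbf Y_0)=\sqrt{\beta_0}\,\mathbf P^{-1}\mathbf Y_0\mathbf P^{-1}$. For a small fixed $t>0$, the matrix $\mathbf Q_0:=\mathbf P-t\mathbf Y_0$ is positive definite, and

$$\mathbf Q_0^{-1}\preceq\mathbf P^{-1}+t(1+Ct)\mathbf P^{-1}\mathbf Y_0\mathbf P^{-1}.$$

Since $\beta_0\ge1+\varepsilon/2$, we may fix $t$ and $\delta\in(0,1/10]$, uniformly over good bands and over $\mathcal B$, so that

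$$\mathbf Q_0^{-1}+\Phi(\mathbf Q_0)\preceq\mathbf B-t\big(\sqrt{\beta_0}-1-Ct\big)\mathbf P^{-1}\mathbf Y_0\mathbf P^{-1}\preceq\mathbf B-20\delta\,\mathbf E.\tag{14}$$

Let $\mathbf Q_1:=\mathbf Q_0+10\delta(\mathbf I-\mathbf E)$. The sensor block of $\mathbf Q_0$ is at most $\mathbf I$, so $\mathbf Q_1^{-1}\preceq\mathbf Q_0^{-1}-5\delta(\mathbf I-\mathbf E)$. Also $\Phi(\mathbf I-\mathbf E)\preceq\mathbf E$. Thus $\mathbf Q_1^{-1}+\Phi(\mathbf Q_1)\preceq\mathbf B-5\delta\mathbf I$, and (F5) gives

$$\lambda_{\min}(\mathbf B-\mathbf D(N))\ge5\delta-o(1)\quad\text{w.h.p.}\tag{15}$$

*Step 2: a deterministic comparison matrix.* Iterate

$$\mathbf H_0:=\mathbf B-\delta\mathbf E,\qquad\mathbf H_{n+1}:=\mathbf B-\delta\mathbf E-\Phi(\mathbf H_n^{-1}).$$

The iteration preserves order. By induction and (14), the sequence decreases and stays above $\mathbf Q_0^{-1}$. Call its limit $\mathbf H$, and put $\mathbf Y:=\mathbf P-\mathbf H^{-1}$. Then

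$$t\mathbf Y_0\preceq\mathbf Y\preceq\mathbf P,\qquad\mathbf H-\mathbf P^{-1}=\Phi(\mathbf Y)-\delta\mathbf E.\tag{16}$$

By (5), $\mathbf Y=\mathrm{bdiag}(\mathbf I\otimes\boldsymbol\Gamma,\mathrm{diag}(d_k))$, with $c\le d_k\le f_k$. The sensor block of (16) gives $\boldsymbol\Gamma=\mathbf I-(\mathbf I+J^{-1}\sum_kd_k\mathbf e_k\mathbf e_k^H)^{-1}$. Hence $\mathrm{tr}\,\boldsymbol\Gamma\le J^{-1}\sum_kd_k\le C$.

*Step 3: w.h.p., $\mathbf H-\mathbf D(Z)$ has a negative direction.* Stack the $\boldsymbol\gamma_j$, $j\in\mathcal J_0$, and the $\bar\theta_k$, $k\in\mathcal I$, into a vector $\boldsymbol\xi_0$. Its covariance is $\mathbf P$. Put $\boldsymbol\xi:=\mathbf Y\mathbf P^{-1}\boldsymbol\xi_0$. Since $\mathbf H\mathbf Y\mathbf P^{-1}=\mathbf H-\mathbf P^{-1}$, (16) gives

$$E[\boldsymbol\xi^H\mathbf H\boldsymbol\xi]=\mathrm{tr}(\Phi(\mathbf Y)\mathbf Y)-\delta\sum_kd_k.$$

Direct substitution gives

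$$\boldsymbol\xi^H\mathbf D(Z)\boldsymbol\xi=2\mathrm{Re}\sum_j\boldsymbol\gamma_j^H\boldsymbol\Gamma\mathbf M\boldsymbol\gamma_j,\qquad\mathbf M:=\frac1J\sum_kd_k\frac{|\theta_k|^2}{f_k}\mathbf e_k\mathbf e_k^H.$$

Its mean is $2(J_0/J)\sum_kd_k\mathbf e_k^H\boldsymbol\Gamma\mathbf e_k=\mathrm{tr}(\Phi(\mathbf Y)\mathbf Y)$. So $\boldsymbol\xi^H(\mathbf H-\mathbf D(Z))\boldsymbol\xi$ has mean $-\delta\sum_kd_k\le-cJ$.

Both forms have variance $O(J)$. The first is a sum of $O(J)$ independent terms of bounded variance, because $\|\mathbf H\|$ and $\mathrm{tr}\,\boldsymbol\Gamma$ are bounded. For the second, the variance given $\boldsymbol\theta$ is at most $CJ(\mathrm{tr}\,\mathbf M)^2$, which has mean $O(J)$. Its conditional mean $2J_0\mathrm{tr}(\boldsymbol\Gamma\mathbf M)$ is again a sum of $O(J)$ independent terms of bounded variance.

The difference of the two forms is a Gaussian polynomial of degree four. By (F4), it is negative except with probability $C\exp(-cJ^{1/4})$. By (a3), it is negative w.h.p.

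*Step 4: the signal closes the gap.* Fix $Z$ in the event of Step 3. Suppose that some $\mathbf Q\succ0$ satisfies

$$\mathbf D(Z)+\mathbf Q^{-1}+\Phi(\mathbf Q)\preceq\mathbf B-\delta\mathbf I.\tag{17}$$

Then $\mathbf H':=\mathbf B-\delta\mathbf E-\Phi(\mathbf Q)$ is block diagonal, and $\mathbf H'-\mathbf D(Z)\succeq\mathbf Q^{-1}\succ0$. In particular, $\mathbf H'\succ0$ and $\mathbf Q\succeq(\mathbf H'-\mathbf D(Z))^{-1}$.

By Schur complements, the two diagonal blocks of this inverse dominate those of $\mathbf H'^{-1}$. Hence $\Phi(\mathbf Q)\succeq\Phi(\mathbf H'^{-1})$, that is,

$$\mathbf H'\preceq\mathbf B-\delta\mathbf E-\Phi(\mathbf H'^{-1}).$$

Induction gives $\mathbf H'\preceq\mathbf H_n$ for all $n$. Thus $\mathbf H\succeq\mathbf H'\succ\mathbf D(Z)$, contradicting Step 3.

So (17) has no solution. Applying (F5) given $Z$, with $\mathbf A=\mathbf D(Z)-\mathbf B$, yields

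$$\lambda_{\min}(\mathbf B-\mathbf D(X))\le\delta+o(1)\quad\text{w.h.p.}\tag{18}$$

*Step 5: correlation in a window.* Let $\hat{\boldsymbol\xi}$ be a unit vector whose Rayleigh quotient for $\mathbf B(\mathbf s')-\mathbf D(X)$ is within $\delta/2$ of the minimum. Since $\|\mathbf B(\mathbf s')-\mathbf B\|\le\delta$, (18) gives

$$\hat{\boldsymbol\xi}^H(\mathbf B-\mathbf D(X))\hat{\boldsymbol\xi}\le7\delta/2+o(1).$$

Comparing with (15), we get $\hat{\boldsymbol\xi}^H\mathbf D(Z)\hat{\boldsymbol\xi}\ge\delta$. With $\mathbf c_k:=[C_j(\omega_k)]_{j\in\mathcal J_0}$, the bin part $\mathbf v$ of $\hat{\boldsymbol\xi}$ therefore satisfies

$$\frac\delta2\le\|\mathbf L(Z)\mathbf v\|=J^{-1/2}\Big\|\sum_{k\in\mathcal I}v_k\theta_k\,\mathbf c_k\otimes\mathbf e_k\Big\|.$$

Chi-square tail bounds show that, w.h.p. and for all $k,k'$,

$$\|\mathbf c_k\|\le2,\qquad\|\mathbf c_k-\mathbf c_{k'}\|\le2\|\mathbf e_k-\mathbf e_{k'}\|,\qquad\sum_{k\in\mathcal I}|\theta_k|^2\le CJ.$$

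Within a window, $\mathbf c_k\otimes\mathbf e_k$ then varies by at most $4\nu$. Consequently,

$$\frac\delta2\le2\sum_{\mathcal W}|m_{\mathcal W}|+4\nu J^{-1/2}\sum_{k\in\mathcal I}|v_k\theta_k|\le2\sum_{\mathcal W}|m_{\mathcal W}|+C\nu,$$

where the sum runs over the windows of the band and $C$ does not depend on $\nu$. Choose $\nu\le1/4$ with $C\nu\le\delta/4$. The band has $O(1)$ windows, so one of them has $|m_{\mathcal W}|\ge c$. A union bound over the bands completes the proof. ∎

## C. REFERENCES

[1] G. Mateos, I. D. Schizas, and G. B. Giannakis, "Closed-form MSE performance of the distributed LMS algorithm," in *Proc. IEEE DSP Workshop*, 2009.

[2] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Processing*, vol. 43, 1995.

[3] E. de Carvalho and D. Slock, "Cramér-Rao bounds for blind multichannel estimation," arXiv:1710.01605.

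[4] K. Lee, F. Krahmer, and J. Romberg, "Spectral methods for passive imaging: Non-asymptotic performance and robustness," *SIAM J. Imaging Sciences*, 2018; arXiv:1708.04343.

[5] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, 2005.

[6] A. Onatski, M. J. Moreira, and M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Ann. Statist.*, vol. 41, 2013.

[7] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, vol. 46, 2018.

[8] B. Aubin, B. Loureiro, A. Maillard, F. Krzakala, and L. Zdeborová, "The spiked matrix model with generative priors," in *Proc. NeurIPS*, 2019.

[9] A. Guionnet, J. Ko, F. Krzakala, and L. Zdeborová, "Low-rank matrix estimation with inhomogeneous noise," arXiv:2208.05918.

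[10] A. S. Bandeira, G. Cipolloni, D. Schröder, and R. van Handel, "Matrix concentration inequalities and free probability II. Two-sided bounds and applications," arXiv:2406.11453.

[11] A. Rosuel, P. Vallet, P. Loubaton, and X. Mestre, "On the detection of low-rank signal in the presence of spatially uncorrelated noise: A frequency domain approach," *IEEE Trans. Signal Processing*, vol. 69, 2021.

[12] A. Saade, F. Krzakala, and L. Zdeborová, "Spectral clustering of graphs with the Bethe Hessian," in *Proc. NIPS*, 2014.

[13] L. Dall'Amico, R. Couillet, and N. Tremblay, "Nishimori meets Bethe: A spectral method for node classification in sparse weighted graphs," *J. Stat. Mech.*, 2021.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, 1995.

[15] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

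[16] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[18] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[19] F. Lehner, "Computing norms of free operators with matrix coefficients," *Amer. J. Math.*, vol. 121, 1999.
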